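# Bandwidth thresholds for integral functionals of the density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the bandwidths $h\to0$ for which the kernel plug-in estimator of $\int\Phi(f,\dots,f^{(k)})$, $k\ge1$, is consistent at every smooth compactly supported density on the line. The kernel has compact support, and $\Phi$ is smooth, of polynomial growth and not affine in its last argument. The answer is $nh^\gamma\to\infty$, where an explicit rule selects $\gamma$ among $2k+1$, $2k+2/3$ and $2k+1/2$. We also find the exact condition for the central limit theorem. Both results rest on a sharp lower bound for arbitrary sums of local statistics.

*AMS subject classifications:* Primary 62G05, 62G20; secondary 60F05.

*Keywords and phrases:* Integral functionals, kernel density estimators, small bandwidths, local statistics, null Lagrangians.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be i.i.d. real random variables with density $f$. Fix $k\ge1$, write $Jg=(g,g^{(1)},\dots,g^{(k)})$, and consider the functional

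$$T(f)=\int_{\mathbb R}\Phi(Jf(x))\,dx, \tag{1.1}$$

where $\Phi(y_0,\dots,y_k)$ is a smooth function. Three cases to keep in mind are

$$\text{(i)}\ \int (f^{(k)})^2,\qquad \text{(ii)}\ \int (f^{(k)})^3,\qquad \text{(iii)}\ \int f'\,(f^{(k)})^2\quad(k\ge2). \tag{1.2}$$

Given a kernel $K$ and nonrandom bandwidths $h=h_n\to0$, set $K_h=h^{-1}K(\cdot/h)$ and

$$\widehat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h=E\widehat f_h .$$

Mason, Nadaraya and Sokhadze [15] proved that the *plug-in estimator* $T(\widehat f_h)$ is strongly consistent if $nh^{2k+1}/\log n\to\infty$, and that $\sqrt n\{T(\widehat f_h)-T(f_h)\}$ is asymptotically normal if $nh^{4k+2}\to\infty$. These conditions see $\Phi$ only through $k$, and they force $\widehat f_h^{(k)}$ to be consistent. We ask how the true thresholds depend on $\Phi$. In particular, can $T(\widehat f_h)$ be consistent when the derivative plugged into it is not?

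Two features of $\Phi$ decide the matter. One is its *degree* $d\le\infty$ in the variable $y_k$. The other is the functional

$$B(f)=\int f(x)\,(\partial_k^2\Phi)(Jf(x))\,dx,\qquad \partial_j=\partial/\partial y_j. \tag{1.3}$$

Call $\Phi$ *balanced* if $B$ vanishes on the class $\mathcal D$ of infinitely differentiable densities with compact support. Suppose that $K$ has compact support, that $\Phi$ and its derivatives grow at most at a fixed polynomial rate, and that $d\ge2$. We show that only the following three cases occur. Each entry is necessary and sufficient for the stated property to hold at every $f\in\mathcal D$.

| $\Phi$ | Consistency | Central limit theorem about $T(f_h)$ |
|---|---|---|
| not balanced | $nh^{2k+1}\to\infty$ | $nh^{4k+2}\to\infty$ |
| balanced, $d=3$ | $nh^{2k+2/3}\to\infty$ | $nh^{4k+1}\to\infty$ |
| balanced, $d=2$ | $nh^{2k+1/2}\to\infty$ | $nh^{4k+1}\to\infty$ |

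For instance, $\int(\widehat f_h')^2$ is consistent exactly when $h\gg n^{-1/3}$, whereas $\int(\widehat f_h')^3$ is consistent exactly when $h\gg n^{-3/8}$.

Our main tool is a lower bound for all estimators that add up functions of the data in windows of length of order $h$. It needs no moment or smoothness assumption on these functions. For finite $d$, such an estimator can be consistent on $\mathcal D$ if and only if $nh^{2k+1-1/d}\to\infty$. For $d=\infty$, none can lower the exponent $2k+1$. Thus, among integrands of finite degree, the balanced ones are exactly those for which no local bias correction enlarges the set of consistent bandwidths.

The closest earlier work concerns particular estimators. Sufficient conditions for general functionals are given in [15], Goldstein and Messer [10], and Giné and Mason [7]. For example (i), the diagonal bias of order $1/(nh^{2k+1})$ and the variance term of order $1/(n^2h^{4k+1})$ are classical; see Hall and Marron [12] and Bickel and Ritov [2]. Cattaneo, Crump and Jansson [4] isolated the corresponding nonlinearity bias for weighted average derivatives, and showed that their bandwidth conditions are necessary in some cases. For small bandwidth theory of quadratic statistics consult [5] and Cattaneo and Jansson [6]. Minimax rates and efficient corrected estimators are treated by Birgé and Massart [3] and Laurent [14]. We know of no earlier classification of integrands by their thresholds, and of no lower bound covering all local estimators.

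Section 2 contains the lower bound. Section 3 carries the representation of $T(\widehat f_h)$ in [15] over to small bandwidths. In Section 4 we combine the two and return to the examples in (1.2).

## 2. A lower bound for local statistics

We begin with the assumptions, which remain in force throughout.

**Assumptions on the density $f$.**

(F.i) $f$ is $k$ times continuously differentiable.

(F.ii) $f^{(j)}$ is bounded and integrable for $j=0,\dots,k$.

We denote this class, which is the one used in [15], by $\mathcal F$. It contains $\mathcal D$.

**Assumptions on the kernel $K$.**

(K.i) $K$ is $k$ times continuously differentiable and vanishes outside $[-1/2,1/2]$.

(K.ii) $\int K=1$.

The kernel need not be symmetric or nonnegative. Any other compact support is covered by rescaling $h$.

**Assumptions on $\Phi$.** Let $\mathbb H=\{y\in\mathbb R^{k+1}:y_0\ge0\}$.

(Φ.i) $\Phi$ is infinitely differentiable on $\mathbb R^{k+1}$ and $\Phi(0)=0$.

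(Φ.ii) There is an integer $p\ge0$ such that $|\partial^\alpha\Phi(y)|\le C_\alpha(1+|y|)^p$ for every multi-index $\alpha$.

(Φ.iii) $d:=\sup\{m:\partial_k^m\Phi\not\equiv0\text{ on }\mathbb H\}\ge2$.

If (Φ.iii) fails, an integration by parts lowers the order $k$ in (1.1). Since $\Phi$ is Lipschitz on bounded sets and $Jf_h\to Jf$ boundedly and in $L_1$, the number $T(f)$ is finite and

$$T(f_h)\to T(f),\qquad f\in\mathcal F. \tag{2.1}$$

We always assume $h\to0$, let $C$ denote constants that may change from line to line, and put

$$\tau=\frac1{nh^{2k+1}},\qquad\text{so that}\qquad h\tau^m=\big(nh^{2k+1-1/m}\big)^{-m}. \tag{2.2}$$

A statistic has *range $h$* if it is of the form

$$V=\sum_{i\in\mathbb Z}w_i\big(\mathcal X|_{[ih,(i+2)h)}\big),\qquad \mathcal X=\sum_{j=1}^n\delta_{X_j}. \tag{2.3}$$

Here the $w_i$ are arbitrary real measurable functions of a finite point configuration. They may depend on $n$, and all but finitely many of them vanish at the empty configuration. Splitting the integral at the points $(i+1/2)h$ shows that $T(\widehat f_h)$ has range $h$. So do its leave-one-out versions, and linear combinations of plug-in estimators with bandwidths at most $h$. Estimators that use a pilot with a larger bandwidth are in general not of this form.

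**Theorem 2.1.** *Let $m$ be an integer with $2\le m\le d$, let $V_n$ have range $h_n$, and let $0<\varepsilon_n\le1$. If*

$$V_n-T(f)=o_p(\varepsilon_n)\quad\text{for each } f\in\mathcal D, \tag{2.4}$$

*then $\sqrt{h\tau^m}=o(\varepsilon_n)$. The same is true with $T(f_h)$ in place of $T(f)$ in (2.4).*

**Remark 2.2.** *No uniformity in $f$ is assumed. As in Bhattacharyya's bounds [1], we differentiate $m$ times with respect to a parameter. Having no moments, we differentiate the logarithm of a characteristic function, which we factorize in the manner of Heinrich [13]. The proof also uses Poissonization, a standard device for kernel estimators; see [8].*

**A family of densities**

Fix $m\ge2$, a point $y^*$ with $y_0^*>0$, and an open ball $O$ about $y^*$ whose closure lies in $\{y_0>0\}$. Let $\pi$ be a polynomial with $J\pi(0)=y^*$. Choose $A=[-a_0,a_0)$, with $a_0<1/4$, so short that $J\pi(\bar A)\subset O$ and $\pi_0:=3\int_A\pi<1$. There is then a $u_0\in\mathcal D$ with $u_0(x+l)=\pi(x)$ for $x\in A$ and $l=1,2,3$.

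Take a smooth $\chi\not\equiv0$ with $0\le\chi\le1$ and support $A_0\subset(-a_0,a_0)$. With $(c_1,c_2,c_3)=(1,1,-2)$, set

$$g_\theta(x)=\chi(x)\sum_{j=0}^{km}\theta_jx^j,\qquad u_\theta(x)=u_0(x)+\sum_{l=1}^3c_lg_\theta(x-l).$$

For $\theta$ in a small open ball $\Theta$ about $0$, we have $u_\theta\in\mathcal D$ and $J(\pi+c_lg_\theta)(A)\subset O$. Next define a polynomial and a differential operator by

$$Q=\big(x_1+\dots+x_{m-1}-(m-1)x_m\big)^{km}=\sum_{|\alpha|=km}Q_\alpha x^\alpha,\qquad \mathcal L=\sum_{|\alpha|=km} Q_\alpha\,\partial_{\theta_{\alpha_1}}\cdots\partial_{\theta_{\alpha_m}}.$$

Let $\partial_{z,j}$ be the directional derivative in $\theta$ that moves $g_\theta$ in the direction $\chi(x)(x-z)^j$. Since $Q$ is unchanged when $z$ is subtracted from all of its arguments, multilinearity gives

$$\mathcal L=\sum_{|\alpha|=km}Q_\alpha\,\partial_{z,\alpha_1}\cdots\partial_{z,\alpha_m}\quad\text{for every } z\in\mathbb R. \tag{2.5}$$

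**Lemma 2.3.** *Let $\Psi$ be continuous on $\mathbb H$ and smooth in its interior, with $\Psi(0)=0$. Then, with $c_Q=(km)!\,(1-m)^k$,*

$$\mathcal L\int\Psi(Ju_\theta)=c_Q\sum_{l=1}^3c_l^m\int_A(\partial_k^m\Psi)\big(J(\pi+c_lg_\theta)\big)\chi^m. \tag{2.6}$$

*If $\partial_k^m\Psi(y^*)\ne0$ and $O$ is small enough, this quantity has no zero in $\Theta$. In particular, if $\int\Psi(Jf)=0$ for all $f\in\mathcal D$, then $\partial_k^2\Psi=0$ on $\{y_0>0\}$.*

*Proof.* By the chain rule, $\mathcal L\Psi(J(\pi+c_lg_\theta)(x))$ is the sum over $0\le j_1,\dots,j_m\le k$ of $c_l^m\,\partial_{j_1}\cdots\partial_{j_m}\Psi$ multiplied by

$$\partial_{x_1}^{j_1}\cdots\partial_{x_m}^{j_m}\big[Q\,\chi(x_1)\cdots\chi(x_m)\big]\Big|_{x_1=\dots=x_m=x}.$$

The polynomial $Q$ vanishes to order $km$ on the diagonal. Hence this factor is zero unless every $j_i$ equals $k$, and then it is $c_Q\chi(x)^m$. This proves (2.6). The second assertion follows by continuity, because $\sum_l c_l^m=2+(-2)^m\ne0$. Taking $m=2$ gives the third. □

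**An inequality for characteristic functions**

Under $E_\theta$, consider a Poisson process of points $(U,L,L')$ in $A\times\{1,2,3\}^2$ whose intensity at $(x,l,l')$ is

$$\tfrac n3\,(\pi+c_lg_\theta)(x). \tag{2.7}$$

Cut $A$ into $N\le C/h$ consecutive half-open intervals of length $2h$, the last perhaps shorter. Let $Y_j$ be the part of the process lying over the $j$th interval, with $Y_0$ and $Y_{N+1}$ empty.

**Lemma 2.4.** *Let $W=\sum_{j=0}^Nv_j(Y_j,Y_{j+1})$ with real measurable $v_j$, and let $\varphi(\theta)=E_\theta e^{\mathrm iW}$. Then $\varphi$ is smooth. There are $\eta_0,C>0$, not depending on $n$, $h$, $W$ or $\theta$, such that whenever $\eta:=-\log|\varphi(\theta)|\le\eta_0$,*

$$|\mathcal L\log\varphi(\theta)|\le C\sqrt{\eta/(h\tau^m)}. \tag{2.8}$$

*Proof.* Fix $\theta$ and write $E=E_\theta$.

*Step 1: small local factors.* Let $Y'$ be an independent copy of $Y=(Y_j)$. Let $\Delta_j$ be the change in $W$ when $Y_j$ alone is replaced by $Y_j'$, and put $e_j=E(1-\cos\Delta_j\mid Y_{j-1},Y_{j+1})$.

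Fix a residue class modulo 3 and condition on the $Y_j$ with $j$ outside it. Then $W$ is a sum of independent terms, and the conditional expectation of $e^{\mathrm iW}$ has squared modulus $\prod(1-e_j)$, the product being over the class. These $e_j$ are independent, so Jensen's inequality gives $e^{-2\eta}\le\prod(1-Ee_j)$. Combining the three classes, we get $\sum_{j=1}^N Ee_j\le6\eta$.

Now write $W(Y)-W(Y')=\sum_j D_j$, where

$$D_j=W(Y_1,\dots,Y_j,Y_{j+1}',\dots,Y_N')-W(Y_1,\dots,Y_{j-1},Y_j',\dots,Y_N').$$

Each $D_j$ has the law of $\Delta_j$, whence $\sum_j E|e^{\mathrm iD_j}-1|^2\le12\eta$. Freeze $Y'$ at a value for which this bound holds conditionally. Then $\zeta_j=e^{\mathrm iD_j}-1$ is a function of $(Y_{j-1},Y_j)$. With $\delta_j^2=E|\zeta_j|^2$, we have

$$e^{\mathrm iW}=e^{\mathrm iW(Y')}\prod_{j=1}^N(1+\zeta_j),\qquad|\zeta_j|\le2,\qquad\sum_j\delta_j^2\le12\eta. \tag{2.9}$$

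*Step 2: complex parameters.* For $\vartheta\in\mathbb C^{km+1}$ let

$$M_j(\vartheta)=\prod_{(U,L,L')\in Y_j}\Big(1+\frac{c_Lg_\vartheta(U)}{(\pi+c_Lg_\theta)(U)}\Big).$$

The denominators are bounded away from zero and $\sum_l c_l=0$. The exponential formula for Poisson processes therefore gives

$$EM_j=1,\qquad E|M_j|^2\le\exp\big(Cnh\sup|g_\vartheta|^2\big),$$

the supremum being over the $j$th interval. For bounded $F$ put $\widetilde EF=E[F\prod_jM_j(\vartheta)]$. This is an entire function of $\vartheta$, and it equals $E_{\theta+\vartheta}F$ for small real $\vartheta$. In particular $\varphi$ is smooth. Also, $\widetilde E$ factorizes over functions of disjoint sets of the $Y_j$.

For $1\le a\le b\le N$, call $\vartheta$ *admissible* if $nh|g_\vartheta|^2\le1$ on the intervals numbered $a-1,\dots,b$. Let $\delta=\max_j\delta_j$. The variables $\zeta_b,\zeta_{b-2},\dots$ are independent, so for admissible $\vartheta$ the Cauchy–Schwarz inequality yields

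$$|\widetilde E\,\zeta_j\cdots\zeta_b|\le C_1^{\,b-j+1}\,\delta_b\,\delta^{\lfloor(b-j)/2\rfloor},\qquad a\le j\le b. \tag{2.10}$$

*Step 3: localization of the logarithm.* For complex $|s|\le2$, set $Z_{a,b}=\widetilde E\prod_{j=a}^b(1+s\zeta_j)$, with $Z_{a,b}=1$ when $b<a$. Expand the product, and sort the terms by the maximal run of consecutive $\zeta$'s ending at $b$. This gives

$$Z_{a,b}=Z_{a,b-1}+\sum_{j=a}^bs^{b-j+1}\,\widetilde E[\zeta_j\cdots\zeta_b]\,Z_{a,j-2}.$$

Let $\rho_{a,b}=Z_{a,b}/Z_{a,b-1}$. We claim that for $\eta_0$ small and $\vartheta$ admissible, these ratios are well defined and

$$|\rho_{a,b}-1|\le\delta_b\sum_{i\ge0}(4C_1)^{i+1}\delta^{\lfloor i/2\rfloor}\le C\delta_b\le\tfrac12. \tag{2.11}$$

This follows from (2.10) by induction on $b$, since the induction hypothesis gives $|Z_{a,j-2}/Z_{a,b-1}|\le2^{b-j+1}$.

Using principal logarithms, define $\psi_{a,b}(s,\vartheta)=\log\rho_{a,b}-\log\rho_{a+1,b}$. For $\vartheta$ near $0$, the sum $\sum_{a\le b}\psi_{a,b}$ telescopes to a logarithm of $Z_{1,N}$. Thus, by (2.9),

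$$\mathcal L\log\varphi(\theta)=\sum_{1\le a\le b\le N}\mathcal L\psi_{a,b}(1,\cdot)\big|_{\vartheta=0}. \tag{2.12}$$

Give each factor $1+s\zeta_j$ its own variable $s_j$ for a moment. If $s_j=0$ for some $j\in[a,b]$, factorization shows that $\rho_{a,b}=\rho_{a+1,b}$. So the power series of $\psi_{a,b}$ is divisible by $s_a\cdots s_b$, and $\psi_{a,b}(\cdot,\vartheta)$ has a zero of order at least $\ell=b-a+1$ at the origin. By (2.11) and Schwarz's lemma,

$$|\psi_{a,b}(1,\vartheta)|\le C\delta_b2^{-\ell}\quad\text{for admissible }\vartheta.$$

*Step 4: differentiation.* Take $z$ in the $b$th interval and $|\alpha|=km$. The parameter for which $g_\vartheta(x)=\chi(x)\sum_{i=1}^mt_i(x-z)^{\alpha_i}$ is admissible when $|t_i|\le\{m\sqrt{nh}\,(4\ell h)^{\alpha_i}\}^{-1}$ for all $i$. Cauchy's estimate in $t_1,\dots,t_m$, together with (2.5), bounds the $(a,b)$ term of (2.12) by

$$C\delta_b2^{-\ell}(nh)^{m/2}(\ell h)^{km}=C\delta_b2^{-\ell}\ell^{km}\tau^{-m/2}.$$

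Summing, and using $\sum_b\delta_b\le\sqrt{12N\eta}$, we obtain (2.8). □

We shall also need the following consequence of Baire's theorem.

**Osgood's lemma.** *If continuous functions $F_n$ on $\Theta$ tend to zero pointwise and $\epsilon>0$, there are a ball $\Theta'\subset\Theta$ and an $n_0$ such that $|F_n|\le\epsilon$ on $\Theta'$ for all $n\ge n_0$.*

Indeed, the closed sets $\bigcap_{n\ge n_0}\{|F_n|\le\epsilon\}$ cover $\Theta$.

*Proof of Theorem 2.1.* By Lemma 2.3 we can choose the family so that $\mathcal LT(u_\theta)$ has no zero in $\Theta$. Let $T_n(f)$ denote whichever centering is used in (2.4), and put $t_n(\theta)=T_n(u_\theta)-T_n(u_0)$. These functions are smooth and converge boundedly to $T(u_\theta)-T(u_0)$.

Take a sample from $u_\theta$. Write each observation falling in $A+\{1,2,3\}$ as $U+L$ with $U\in A$, and attach to it an independent label $L'$, uniform on $\{1,2,3\}$. If $U\in A_0$, move the observation to $U+L'$. Because $\sum_l c_l=0$, the result is a sample from $u_0$. Let $V_n'$ be the statistic computed from this new sample, and set $W_n=(V_n-V_n')/\varepsilon_n$. By (2.4),

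$$W_n-t_n(\theta)/\varepsilon_n\to_p0. \tag{2.13}$$

Only the windows in (2.3) that meet $A_0+\{1,2,3\}$ contribute to $W_n$, and for small $h$ they lie inside $A+\{1,2,3\}$. Hence $W_n$ is a function of the triples $(U,L,L')$ of the form considered in Lemma 2.4. This function does not depend on $\theta$.

The number of triples is binomial$(n,\pi_0)$, and given their number they are i.i.d. Making the number Poisson$(n\pi_0)$ produces the process (2.7). Since $0<\pi_0<1$, Stirling's formula shows that the ratio of Poisson to binomial probabilities stays bounded on $\{j:|j-n\pi_0|\le M\sqrt n\}$ for each fixed $M$. So (2.13) also holds for the Poisson process.

With $\varphi_n(\theta)=E_\theta e^{\mathrm iW_n}$, we conclude that $F_n=\varphi_ne^{-\mathrm it_n/\varepsilon_n}\to1$ pointwise on $\Theta$. Apply Osgood's lemma to $F_n-1$. On some ball $\Theta'$ and for large $n$, both $\log F_n$ and $\eta_n=-\log|\varphi_n|$ are well defined and tend to zero boundedly, and $\eta_n\le\eta_0$. There,

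$$\mathrm i\,\mathcal Lt_n=\varepsilon_n(\mathcal L\log\varphi_n-\mathcal L\log F_n).$$

Let $w$ be a smooth probability density with compact support in $\Theta'$. Integration by parts and (2.8) give

$$\Big|\int t_n\,\mathcal Lw\Big|\le\int|\log F_n|\,|\mathcal Lw|+\frac{C\varepsilon_n}{\sqrt{h\tau^m}}\int w\sqrt{\eta_n}.$$

The left side tends to $|\int w\,\mathcal LT(u_\theta)|>0$, while both integrals on the right tend to zero. Therefore $\varepsilon_n/\sqrt{h\tau^m}\to\infty$. □

## 3. A representation theorem for small bandwidths

Put $\xi_j=\widehat f_h^{(j)}-f_h^{(j)}$. Following [15], write

$$T(\widehat f_h)-T(f_h)=S_n+R_n,\qquad S_n=\sum_{j=0}^k\int(\partial_j\Phi)(Jf_h)\,\xi_j. \tag{3.1}$$

In [15] the remainder is bounded by a multiple of $\sum_j\int\xi_j^2$, which is of order $\tau$. Since $\tau$ may now diverge, we treat the mean and the fluctuations of $R_n$ separately. Let

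$$\omega=\sqrt{1+\tau},\qquad\kappa=\int(K^{(k)})^2,\qquad r=\begin{cases}d,&d<\infty,\\ p+4,&d=\infty.\end{cases}$$

Write $y=(y',y_k)$ and $J'g=(g,\dots,g^{(k-1)})$. With $G$ standard normal, define

$$P_t\Phi(y)=E\,\Phi\big(y',\,y_k+\sqrt{\kappa ty_0}\,G\big),\qquad y\in\mathbb H.$$

Below, $\|\cdot\|_q$ is the $L_q$ norm of a random variable.

**Theorem 3.1.** *Let $f\in\mathcal F$ and $h\tau^r\to0$. Then for every $q\ge2$,*

$$\|S_n\|_q=O(\sqrt{h\tau}),\qquad\|R_n-ER_n\|_q=O(\sqrt h\,\tau\,\omega^{r-2}), \tag{3.2}$$

*and both bounds tend to zero. Moreover:*

*(i) if $\tau\to0$, then $ER_n=\frac12\kappa\tau B(f)+o(\tau)$;*

*(ii) if $d\le3$, then $ER_n=\frac12\kappa\tau B(f)+O(h\tau\omega^2)$;*

*(iii) if $f\in\mathcal D$, then $ET(\widehat f_h)=\int P_\tau\Phi(Jf)+o(1)$.*

*Proof of Theorem 3.1.* We have $h\omega^{2r}\to0$ and $r\ge2$. Hence the bounds in (3.2) tend to zero, $\omega\le h^{-1/4}$ for large $n$, and $nh\to\infty$.

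*Preliminary bounds.* Set

$$\Xi(x)=\sum_{j=0}^k\frac{|\xi_j(x)|}{h^{k-j}\sqrt\tau},\qquad\bar f(x)=\frac1h\int_{x-h}^{x+h}f.$$

The function $\bar f$ is bounded uniformly in $h$ and has integral 2. Rosenthal's inequality [11] gives

$$E\,\Xi(x)^q\le C\{\bar f(x)^{q/2}+(nh)^{1-q/2}\bar f(x)\}\le C\bar f(x),\qquad q\ge2. \tag{3.3}$$

For $\Lambda\ge1$, consider the convex set of those $y$ with $|y'-J'f(x)|\le\Lambda h\omega$ and $|y_k|\le\Lambda\omega$. Since $|J'f_h-J'f|\le Ch$, it contains $Jf(x)$, $Jf_h(x)$ and $J\widehat f_h(x)$ when $\Lambda=C(1+\Xi(x))$. We claim that on this set, for $|\alpha|\le4$,

$$|\partial^\alpha\Phi|\le C\Lambda^C\omega^{r-\alpha_k},\qquad\text{and}\qquad|\partial^\alpha\Phi|\le C\Lambda^Ch\ \text{ if }\alpha_k>d. \tag{3.4}$$

For $d=\infty$ this follows from (Φ.ii). For $d<\infty$ it clearly holds for

$$\Phi^*(y)=\sum_{j=0}^da_j(y')y_k^j,\qquad a_j(y')=\partial_k^j\Phi(y',0)/j!. \tag{3.5}$$

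The difference $\Phi-\Phi^*$ vanishes on $\mathbb H$. Taylor's formula in $y_0$ therefore bounds each of its derivatives by $C_M\max(-y_0,0)^M(1+|y|)^{p+d}$, for every $M$. On our set $-y_0\le\Lambda h^{3/4}$, so a large $M$ gives

$$|\partial^\alpha(\Phi-\Phi^*)|\le C\Lambda^Ch. \tag{3.6}$$

As $h\le\omega^{-2}\le\omega^{r-\alpha_k}$, the claim follows.

*Proof of (3.2).* The term $S_n$ is a centered average of i.i.d. variables bounded by $Ch^{-k}$, and $n^{-1/2}h^{-k}=\sqrt{h\tau}$. This gives the first bound.

Define $R_n^\circ$ and $\Xi^\circ$ like $R_n$ and $\Xi$, but with the summand $n^{-1}K_h(\cdot-X_1)$ deleted from $\widehat f_h$. They are independent of $X_1$, and $|\Xi-\Xi^\circ|\le C/\sqrt{nh}$. Let $y$ lie on the segment joining the two values of $J\widehat f_h(x)$. By (3.4) and $h\omega\le1$,

$$h^{k-j}\,|\partial_j\Phi(y)-\partial_j\Phi(Jf_h(x))|\le C(1+\Xi^\circ(x))^C\sqrt\tau\,\omega^{r-2}. \tag{3.7}$$

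The deletion changes $\widehat f_h^{(j)}$ by at most $C/(nh^{j+1})$, and only within distance $h$ of $X_1$. Consequently

$$|R_n-R_n^\circ|\le\frac{C\sqrt\tau\,\omega^{r-2}}{nh^{k+1}}\int_{X_1-h}^{X_1+h}(1+\Xi^\circ)^C.$$

By independence and (3.3), $\|R_n-R_n^\circ\|_q\le Cn^{-1}h^{-k}\sqrt\tau\,\omega^{r-2}$. Each Doob martingale difference $D_i$ of $R_n$ has at most twice this norm. Burkholder's inequality [11], in the form $\|\sum D_i\|_q^2\le C_q\sum\|D_i\|_q^2$, completes the proof of (3.2).

*Proof of (i) and (ii).* Expand $\Phi$ about $Jf_h$. We have

$$E\xi_k(x)^2=\tau\int K^{(k)}(u)^2f(x-hu)\,du-n^{-1}f_h^{(k)}(x)^2. \tag{3.8}$$

Since $f'\in L_1$, it follows that $\int|E\xi_k^2-\kappa\tau f|\le Ch\tau$. By (3.3), the other products $\xi_i\xi_j$ have integrated means $O(h\tau)$. The second order terms thus contribute

$$\tfrac12\kappa\tau\int f\,(\partial_k^2\Phi)(Jf_h)+O(h\tau) \tag{3.9}$$

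to $ER_n$. The integral in (3.9) tends to $B(f)$. If $\tau\to0$, the third order remainder contributes $O(\tau^{3/2})$ by (3.3) and (3.4), and (i) follows.

Now let $d\le3$ and expand one step further. The third order terms have bounded coefficients, and

$$|E\xi_i\xi_j\xi_l|\le Cn^{-2}h^{-3k-2}\bar f\le Ch\tau^2\bar f.$$

Each term of the fourth order remainder is at most $C(1+\Xi)^C\,\Xi^4h\tau^2$. For $\alpha_k\le3$ this comes from the first bound in (3.4), because $\omega^{d-\alpha_k}h^{4-\alpha_k}\le h$. For $\alpha_k=4$ it comes from the second. So all terms beyond (3.9) contribute $O(h\tau^2)$.

It remains to show that the integral in (3.9) is $B(f)+O(h)$. Since $\partial_k^2\Phi^*$ is affine in $y_k$, (3.6) gives, uniformly in $x$,

$$(\partial_k^2\Phi)(Jf_h)=(\partial_k^2\Phi)(Jf)+b\,(f_h^{(k)}-f^{(k)})+O(h),\qquad b=(\partial_k^3\Phi)(J'f,0).$$

Both $b$ and $b'$ are bounded, so $(fb)'$ is integrable. Hence

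$$\int fb\,(f_h^{(k)}-f^{(k)})=-\int(fb)'(f_h^{(k-1)}-f^{(k-1)})=O(h),$$

which proves (ii).

*Proof of (iii).* All integrands vanish outside a fixed bounded interval, so an estimate uniform in $x$ suffices. Put $\phi(t)=\Phi(J'f(x),f^{(k)}(x)+t)$. By (3.3) and (3.4),

$$E|\Phi(J\widehat f_h(x))-\phi(\xi_k(x))|\le Ch\omega^{r+1},\qquad|\phi^{(j)}(t)|\le C(1+|t|/\omega)^C\omega^{r-j}\quad(j=2,3).$$

Following Lindeberg, replace the $n$ centered summands of $\xi_k(x)$ one at a time by independent $N(0,\kappa\tau f(x)/n)$ variables. Every intermediate sum has $L_q$ norm $O(\omega)$ for each $q$. By (3.8) the total discrepancy of the variances is $O(h\tau)$, and the third absolute moments of all the summands add up to $O(h\tau^2)$. Taylor's formula gives

$$|E\phi(\xi_k(x))-P_\tau\Phi(Jf(x))|\le C(h\tau\omega^{r-2}+h\tau^2\omega^{r-3})\le Ch\omega^{r+1}.$$

Since $h\omega^{r+1}\to0$, this proves (iii). □

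## 4. Applications of the two theorems

### 4.1. Consistency

We first describe the balanced integrands. For a smooth $\Psi$, let

$$\mathcal E\Psi[g]=\sum_{j=0}^k(-1)^j\frac{d^j}{dx^j}(\partial_j\Psi)(Jg)$$

be its Euler–Lagrange expression. It is a smooth function $\mathcal E\Psi$ of $(g,\dots,g^{(2k)})$. The criterion below is the version for densities of the classical description of null Lagrangians; see Olver [16, Chapter 4].

**Lemma 4.1.** *$\Phi$ is balanced if and only if $\mathcal E(y_0\partial_k^2\Phi)=0$ wherever $y_0>0$. In that case $d\in\{2,3\}$, and $B$ vanishes on all of $\mathcal F$.*

*Proof.* Let $\Psi=y_0\partial_k^2\Phi$, so that $B(f)=\int\Psi(Jf)$. Suppose that $\Phi$ is balanced. Perturbing $f\in\mathcal D$ by functions of integral zero supported in $\{f>0\}$ shows that $\mathcal E\Psi[f]$ is constant on that set. Any two vectors in $\mathbb R^{2k+1}$ with positive first coordinates occur as values of $(f,\dots,f^{(2k)})$ for a single $f\in\mathcal D$. Hence $\mathcal E\Psi$ equals a constant $c$ on $\{y_0>0\}$. On the other hand, whenever $\mathcal E\Psi=c$ there,

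$$B(f)=\int_0^1\!\!\int f\,\mathcal E\Psi[tf]\,dx\,dt=c,\qquad f\in\mathcal D.$$

This proves both directions of the equivalence.

If $\Phi$ is balanced, Lemma 2.3 gives $y_0\partial_k^4\Phi=0$ on $\mathbb H$, so $d\le3$. Finally, cutting off, mollifying and normalizing an $f\in\mathcal F$ gives $f_i\in\mathcal D$ with $f_i\to f$ in $L_1$ and $Jf_i\to Jf$ boundedly and pointwise. Thus $B(f)=\lim B(f_i)=0$. □

Define

$$\gamma=\begin{cases}2k+1-1/d,&\text{if $\Phi$ is balanced},\\ 2k+1,&\text{otherwise}.\end{cases}$$

**Theorem 4.2.** *Under the assumptions of Section 2, the following are equivalent for any sequence $h=h_n\to0$:*

*(a) $T(\widehat f_h)\to T(f)$ in probability for every $f\in\mathcal D$;*

*(b) $E|T(\widehat f_h)-T(f)|^q\to0$ for every $f\in\mathcal F$ and every $q\ge1$;*

*(c) $nh^\gamma\to\infty$.*

*Moreover, if $nh^{2k+1}\to\infty$, then $T(\widehat f_h)\to T(f)$ with probability 1 for every $f\in\mathcal F$.*

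*Proof of Theorem 4.2.* Assume (c). If $\Phi$ is not balanced, then $\tau\to0$, and $ER_n\to0$ by Theorem 3.1(i). If $\Phi$ is balanced, then $r=d\le3$ and $h\tau^d\to0$, and $ER_n=O(h\omega^4)\to0$ by Theorem 3.1(ii). In both cases (b) follows from (2.1), (3.1) and (3.2). Clearly (b) implies (a).

Assume (a). Theorem 2.1 with $m=r$ and $\varepsilon_n=1$ gives $h\tau^r\to0$. For balanced $\Phi$ this is (c). So suppose that $\Phi$ is not balanced. By (3.2) the variance of $T(\widehat f_h)$ tends to zero, and therefore its mean tends to $T(f)$. By Theorem 3.1(iii),

$$\int P_\tau\Phi(Jf)\to T(f)\quad\text{for every }f\in\mathcal D. \tag{4.1}$$

If (c) fails, we may pass to a subsequence along which $\tau\to t\in(0,\infty]$. We derive a contradiction in each of three cases.

*Case 1: $t<\infty$.* The function $\Psi=P_t\Phi-\Phi$ satisfies $\int\Psi(Jf)=0$ on $\mathcal D$, so $\partial_k^2\Psi=0$ for $y_0>0$ by Lemma 2.3. For each $y'$ with $y_0>0$, the polynomially bounded function $\partial_k^2\Phi(y',\cdot)$ is thus unchanged by convolution with a nondegenerate centered normal law. Its Fourier transform is then supported at the origin, so it is a polynomial. It must be affine, since such a convolution changes every polynomial of higher degree. It follows that $\Psi=\frac12\kappa ty_0\partial_k^2\Phi$, so $\Phi$ is balanced, a contradiction.

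*Case 2: $t=\infty$ and $d<\infty$.* The left side of (4.1) is a polynomial in $\tau$ with linear coefficient $\kappa B(f)/2$. It stays bounded along a sequence tending to infinity, so it is constant. Again $\Phi$ would be balanced.

*Case 3: $t=\infty$ and $d=\infty$.* Take $m=p+4$, and choose the family $u_\theta$ so that $\mathcal LT(u_\theta)$ has no zero. Put $F_n(\theta)=\int P_\tau\Phi(Ju_\theta)$. Letting the derivatives fall on the normal density shows that $\partial_k^mP_\tau\Phi$ is of order $\tau^{(p-m)/2}$, uniformly on $O$. By (2.6), $\mathcal LF_n\to0$ uniformly. By (4.1) and Osgood's lemma, $F_n\to T(u_\theta)$ boundedly on some ball. For a smooth probability density $w$ with compact support in that ball, integration by parts gives

$$\int w\,\mathcal LT(u_\theta)=\lim\int w\,\mathcal LF_n=0,$$

which is impossible. This proves (c).

Finally, if $nh^{2k+1}\to\infty$, then $ET(\widehat f_h)\to T(f)$, and $h\tau\le n^{-1/(2k+1)}$ for large $n$. By (3.2),

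$$\|T(\widehat f_h)-ET(\widehat f_h)\|_q=O(n^{-1/(4k+2)}).$$

Taking $q>4k+2$ and applying the Borel–Cantelli lemma gives the last assertion. □

**Remark 4.3.** *For our kernels and integrands, the last assertion removes the logarithm from Theorem 3.1 of [15]. That theorem asks for less smoothness of $\Phi$ and allows kernels of unbounded support. Note also that for balanced $\Phi$, condition (c) allows $\tau\to\infty$. By (3.8), the variance of $\widehat f_h^{(k)}(x)$ then diverges at every $x$ with $f(x)>0$.*

### 4.2. The limits of local bias correction

We next show that the restriction which Theorem 2.1 places on consistent estimation is sharp for every $\Phi$ in our class.

**Theorem 4.4.** *Under the assumptions of Section 2, there exist statistics $V_n$ of range $h_n$ with $V_n\to_pT(f)$ for every $f\in\mathcal D$ if and only if*

$$nh^{2k+1-1/m}\to\infty\quad\text{for every integer }m\text{ with }2\le m\le d. \tag{4.2}$$

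*Proof of Theorem 4.4.* Necessity is Theorem 2.1. For sufficiency we delete diagonal terms, as in [12].

First let $d<\infty$, so that $h\omega^{2d}\to0$. Let $U_0=1$, and let $U_j(x)$ be the average of $\prod_{l=1}^jK_h^{(k)}(x-X_{i_l})$ over distinct indices $i_1,\dots,i_j$. With $a_j$ as in (3.5), the statistic

$$V_n=\sum_{j=0}^d\int a_j(J'\widehat f_h)\,U_j$$

has range $h$. Recall that a $U$-statistic of order $j$ has variance at most $C\sum_{i=1}^jn^{-i}EH_i^2$, where $H_i$ is its kernel with all but $i$ arguments integrated out. This gives $\|U_j(x)\|_2\le C\omega^j$. By (3.3), replacing $J'\widehat f_h$ by $J'f$ in $V_n$ therefore causes a mean absolute error $O(h\omega^{d+1})$.

After this replacement we have a sum of $U$-statistics with total mean $T(f)+O(h)$. For each of them, $|H_i|\le Ch^{1-i(k+1)}$, and $H_i$ vanishes unless its arguments are within $h$ of one another. Hence $n^{-i}EH_i^2\le Ch\tau^i$. Altogether,

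$$E|V_n-T(f)|\le C\sqrt h\,\omega^d\to0.$$

This bound is uniform over the set $\mathcal D_M$ of those $f\in\mathcal D$ that are supported in $[-M,M]$ and have derivatives of orders $0,\dots,k+1$ bounded by $M$.

If $d=\infty$, choose polynomials $\Phi_M$ with $\Phi_M(0)=0$ and $|\Phi_M-\Phi|\le M^{-2}$ on $[-M,M]^{k+1}$. By (4.2), the construction applies to each $\Phi_M$. For all $n$ beyond some $n_M$, it estimates $T$ on $\mathcal D_M$ with mean absolute error at most $3/M$. Letting $M$ tend to infinity slowly enough with $n$ completes the proof. □

### 4.3. Central limit theorem

As in [15], we need a further condition on the density.

(F.iii) $f$ has bounded continuous derivatives up to order $2k$.

Put $\sigma^2(f)=\operatorname{Var}\big(\mathcal E\Phi[f](X)\big)$, which is the limiting variance found in [15]. Let $\beta=4k+1$ if $\Phi$ is balanced, and $\beta=4k+2$ otherwise.

**Theorem 4.5.** *Under the assumptions of Section 2, if $nh^\beta\to\infty$, then for every $f\in\mathcal F$ satisfying (F.iii),*

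$$\sqrt n\,\{T(\widehat f_h)-T(f_h)\}\to_dN(0,\sigma^2(f)). \tag{4.3}$$

*Conversely, if (4.3) holds for every $f\in\mathcal D$, then $nh^\beta\to\infty$.*

*Proof of Theorem 4.5.* Integration by parts shows that $S_n$ is the centered average of the variables $\int\mathcal E\Phi[f_h](X_i+hu)K(u)\,du$. Under (F.iii) these converge boundedly to $\mathcal E\Phi[f](X_i)$. Thus $\sqrt nS_n\to_dN(0,\sigma^2(f))$, with convergence of all moments. Observe also that

$$n\tau^2=1/(nh^{4k+2}),\qquad nh\tau^2=1/(nh^{4k+1}).$$

If $nh^\beta\to\infty$, then $\tau\to0$. Theorem 3.1 gives $\|R_n\|_2=O(\tau)$ in general, and $\|R_n\|_2=O(\sqrt h\,\tau)$ for balanced $\Phi$. In either case $\sqrt nR_n\to_p0$, which proves (4.3).

Conversely, assume (4.3) on $\mathcal D$. By (2.1), statement (a) of Theorem 4.2 holds. If $\Phi$ is not balanced, then $\tau\to0$, and $R_n/\tau\to_p\kappa B(f)/2$ by Theorem 3.1. For an $f$ with $B(f)\ne0$, (4.3) then forces $\sqrt n\,\tau\to0$, as required.

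Now let $\Phi$ be balanced, and suppose that $nh\tau^2\to c\in(0,\infty]$ along a subsequence. If $c=\infty$, put $\varepsilon_n=\min(1,\sqrt h\,\tau)$ on the subsequence and $\varepsilon_n=1$ off it. Then (4.3) gives $T(\widehat f_h)-T(f_h)=o_p(\varepsilon_n)$, which contradicts Theorem 2.1 with $m=2$.

It remains to exclude $c<\infty$. We work along the subsequence, where $\tau=h^{2k}\cdot nh\tau^2\to0$, and show that the variance is too large. Let $\lambda=(\partial_k^2\Phi)(Jf_h)$ and $R_n'=R_n-\frac12\int\lambda\xi_k^2$. The proof of (3.2) applies to $R_n'$, with an extra factor $h+\sqrt\tau$ on the right of (3.7). So $n\operatorname{Var}R_n'\to0$. Next,

$$\frac12\int\lambda\xi_k^2=\frac1{2n^2}\sum_{i,j}H(X_i,X_j),$$

where

$$H(u,v)=\int\lambda\,\{K_h^{(k)}(\cdot-u)-f_h^{(k)}\}\{K_h^{(k)}(\cdot-v)-f_h^{(k)}\}.$$

The diagonal part has variance $O(\tau^2/n)$. The rest is a degenerate $U$-statistic, uncorrelated with $S_n$, whose variance is asymptotic to $EH(X_1,X_2)^2/(2n^2)$. Omitting the terms $f_h^{(k)}$ changes $H$ by $O(h^{-k})$. The substitution $v=u-ht$ then gives

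$$h^{4k+1}EH(X_1,X_2)^2\to I(f):=\int\Gamma^2\int f^2\,(\partial_k^2\Phi)(Jf)^2,\qquad\Gamma(t)=\int K^{(k)}(s)K^{(k)}(s+t)\,ds.$$

Therefore $n\operatorname{Var}T(\widehat f_h)\to\sigma^2(f)+cI(f)/2$, and $I(f)>0$ for some $f\in\mathcal D$ by (Φ.iii). On the other hand, $\sqrt n\,\|R_n\|_4$ is bounded by Theorem 3.1. So the left side of (4.3) has bounded fourth moments, and its variance must tend to $\sigma^2(f)$. This is a contradiction. □

### 4.4. Examples and centering at $T(f)$

In example (i) of (1.2) we have $B\equiv2$. The plug-in estimator needs $nh^{2k+1}\to\infty$, and the best estimators of range $h$ need $nh^{2k+1/2}\to\infty$.

In example (ii), $B(f)=6\int ff^{(k)}$. This is zero for odd $k$ and equals $\pm6\int(f^{(k/2)})^2$ for even $k$. So $\gamma=2k+2/3$ for odd $k$, and $\gamma=2k+1$ for even $k$.

In example (iii), $B(f)=2\int ff'=0$ and $d=2$, so $\gamma=2k+1/2$.

For any $k\ge2$, the cubic integrand $y_0y_k^3+6y_1y_{k-1}y_k^2$ is balanced, since $B(f)=6\int(f^2f^{(k-1)})'=0$. Hence all three exponents occur for every $k\ge2$. For $k=1$, Lemma 4.1 shows that the balanced integrands are those equal to $a(y_0)+b(y_0)y_1+c(y_0)y_1^3$ on $\mathbb H$, so the only exponents are $3$ and $8/3$.

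The excess length of the graph, $\int\{\sqrt{1+(f')^2}-1\}$, has $d=\infty$. With $h=n^{-a}$, its plug-in estimator is consistent for $0<a<1/3$. For $a>1/3$, no statistic of range $h$ is consistent on $\mathcal D$.

We close with conditions under which the uncorrected estimator can be centered at $T(f)$. Let $H^s$ denote the $L_2$ Sobolev space of order $s$.

**Corollary 4.6.** *Let $\Phi$ be balanced, and let $f\in\mathcal F\cap H^s$ satisfy (F.iii), where $s>2k+1/4$. Suppose that $\int u^jK(u)\,du=0$ for all integers $1\le j\le2(s-k)$, and take $h=n^{-2/(4s+1)}$. Then*

$$\sqrt n\,\{T(\widehat f_h)-T(f)\}\to_dN(0,\sigma^2(f)).$$

*Proof.* The bias argument is the one used for $\int f^2$ by Giné and Nickl [9]. A smooth function vanishing at the origin maps vectors of bounded $H^t$ functions into $H^t$ for $t>0$ [17, Chapter 5]. Thus $(\partial_j\Phi)(Jf)-\partial_j\Phi(0)$ belongs to $H^{s-k}$, as does $f^{(j)}$, for $0\le j\le k$. Since $\int(f_h^{(j)}-f^{(j)})=0$,

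$$T(f_h)-T(f)=\sum_j\int\{(\partial_j\Phi)(Jf)-\partial_j\Phi(0)\}(f_h^{(j)}-f^{(j)})+O\Big(\sum_j\int(f_h^{(j)}-f^{(j)})^2\Big).$$

The moment conditions give $|1-\int e^{\mathrm itu}K(u)\,du|\le C\min(1,|t|^{2(s-k)})$. By Plancherel's theorem, both terms above are $O(h^{2(s-k)})$. For our bandwidth, $s>2k+1/4$ implies both $\sqrt n\,h^{2(s-k)}\to0$ and $nh^{4k+1}\to\infty$, so Theorem 4.5 applies. □

The index $2k+1/4$ is the critical smoothness for root-$n$ estimation of functionals of order $k$ found in [2], [3] and [14], where corrected estimators are used. For a balanced integrand, the plug-in estimator reaches every index above it without correction.
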